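# Exact Submodular Function Minimization from Ordinal Duels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a general, not necessarily symmetric, submodular function when a duel between two sets reveals only which has the smaller value. No transfer function is known or assumed to exist. For an integer-valued function on $n$ elements whose marginal values are at most $s$ in absolute value, we give a randomized algorithm that finds an exact minimizer. It runs in polynomial time when $s\le \mathrm{polylog}(n)$, and in time $n^{O(\log s)}2^{O(\log^4 s)}$ for every $s$. Thus every polynomially bounded integer-valued submodular function can be minimized from comparisons in quasi-polynomial time. We obtain a similar guarantee for approximately minimizing real-valued functions that are compared at a finite, unknown resolution. The algorithm never estimates a function value. It replaces multiplication by an unknown value with a known differential operator. We also show that comparing distant sets is necessary: noiseless duels between nearby sets leave a constant relative error, however many are made.

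## 1 Introduction

A function $f$ on the subsets of $[n]=\{1,\dots,n\}$ is *submodular* if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$. Given the values of $f$, submodular function minimization (SFM) takes polynomial time (Grötschel et al., 1981). When $f$ describes a preference, however, we may only be able to ask which of two sets is better.

Sho & Ito (2026) introduced SFM with a *dueling oracle*. Its answer to a pair $(S,S')$ is a random sign with mean $\rho(f(S)-f(S'))$, for a known transfer function $\rho$. Their algorithms recover differences of values from the frequencies of the answers, so the noise is their source of numerical information. Accordingly, their bound for a sigmoid $\rho$ diverges as the oracle becomes noiseless. They ask how the assumption that $\rho$ is known can be relaxed.

We remove the transfer function altogether and use only the order that $f$ induces on sets. Increasing transformations preserve this order but can destroy submodularity. The algorithm must therefore exploit a numerical scale that it cannot observe and, in general, cannot identify.

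**Table 1:** Minimization from ordinal information. Here $s$ bounds the absolute marginal values.

| Submodular function | Guarantee | Time | Source |
|---|---|---|---|
| Symmetric | exact, over nontrivial sets | $n^{O(1)}$ | Fox & Woodruff (2026) |
| Integer values in $[-M,M]$ | exact | $n^{O(M)}$ | Chakrabarty et al. (2023) |
| Integer values, $s\le\mathrm{polylog}(n)$ | exact | $n^{O(1)}$ | Theorem 2 |
| Integer values, any $s$ | exact | $n^{O(\log s)}2^{O(\log^4 s)}$ | Theorem 2 |
| Values in $[0,1]$, compared through $M$ unknown cells of width at most $\epsilon/(4n)$ | error $\epsilon$ | $2^{O(\log^4M)}$ | Theorem 3 |

Our main contribution is the algorithm behind the last three rows of Table 1. We know of no earlier polynomial-time comparison algorithm for general functions with bounded marginals, and of no subexponential-time one for polynomially bounded values. We also prove that the locality restriction satisfied by the algorithms of Sho & Ito makes the ordinal problem unsolvable, even for constant $s$ (Theorem 4). We do not obtain time polynomial in both $n$ and $s$. The constants in our exponents are very large, so the results are theoretical.

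The algorithm starts from Edmonds' greedy inequality. Each chain of sets gives a constraint that is bilinear in two unknowns: the indicator $\chi_A$ of a minimizer and the values of $f$ on the chain. We write these values as affine functions of a parameter $u$, and multiply the constraint by $e^{\langle u,z\rangle}$ for an auxiliary variable $z$. Multiplication by $u_i$ becomes differentiation in $z_i$. The constraint is now linear in the map $z\mapsto\chi_Ae^{\langle u,z\rangle}$, and its coefficients are known.

Given a candidate map $w$, we draw $z$ and query the chain that sorts $w(z)$. Integration by parts shows that, in expectation, the resulting constraint separates $w$ from the unknown map. A perceptron can receive only a bounded number of such constraints. It must therefore reach a function value that has not been seen before.

To make this efficient, we need a short list of parameterizations, one of which describes the true values with a small $u$. Here we use submodularity again. Comparisons suffice to build a chain with decreasing increments that spans all values seen so far. This forces the unknown scale to be regular above its first $\mathrm{poly}(s)$ levels.

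### 1.1 Related work

**Optimization with dueling oracles.** Sho & Ito (2026) attain error $O(n^{3/2}/\sqrt T)$ with $T$ duels for a known linear transfer function, and $O(n^{7/5}/T^{2/5})$ for a known sigmoid. They need no integrality or resolution assumption. Convex minimization from comparisons was studied by Jamieson et al. (2012) and Saha et al. (2021). Those methods do not apply directly to the Lovász extension, because comparisons of sets do not provide comparisons of fractional points.

**Combinatorial optimization from comparisons.** Balcan et al. (2016) study learning set functions from comparisons. Cohen-Addad et al. (2026) optimize linear objectives over arbitrary set families with polynomially many comparisons, though not always in polynomial time. Fox & Woodruff (2026) minimize symmetric submodular functions with $O(n^3)$ comparisons, by a contraction argument that needs symmetry. The two-round enumeration algorithm of Chakrabarty et al. (2023) is stated for value queries but can be run with comparisons. Its cost $n^{O(M)}$ can be exponential even for constant $s$, since $M$ can be of order $ns$.

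**Origins of the tools.** Multiplying inequalities by nonnegative functions and then linearizing follows Sherali & Adams (1990). We use the perceptron argument of Novikoff (1962), integration by parts as in Stein (1981), and the orthogonal polynomials of the hyperbolic secant law (Morris, 1982). Our interval features resemble the binary tree mechanism of differential privacy (Dwork et al., 2010). The weighted truncation of polynomial expansions is in the spirit of Cohen et al. (2010).

## 2 Preliminaries

### 2.1 Submodular functions

Let $U$ be a set of $m\le n$ elements. For an ordering $\sigma$ of $U$, write $B_k=\{\sigma(1),\dots,\sigma(k)\}$. We use the following form of the greedy inequality (Edmonds, 1970).

**Lemma 1.** *Let $\varphi:2^U\to\mathbb R$ be submodular with $\varphi(\varnothing),\varphi(U)\ge0$. For every ordering $\sigma$ and every $A\subseteq U$,*
$$\sum_{k=1}^{m-1}\big(\chi_A(\sigma(k))-\chi_A(\sigma(k+1))\big)\,\varphi(B_k)\le\varphi(A).$$

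### 2.2 The hyperbolic secant distribution

Let $\mu(y)=1/(2\cosh(\pi y/2))$. This probability density has moment generating function $1/\cos u$ for $|u|<\pi/2$. Define polynomials $p_k$ by
$$\frac{e^{y\arctan r}}{\sqrt{1+r^2}}=\sum_{k\ge0}r^kp_k(y),\qquad |r|<1. \tag{1}$$
They can be computed from $p_0=1$, $p_1=y$ and $(k+1)p_{k+1}=yp_k-kp_{k-1}$.

Throughout, $z\in\mathbb R^d$ has independent coordinates with density $\mu$. For $\alpha\in\mathbb Z_{\ge0}^d$, put $p_\alpha(z)=\prod_ip_{\alpha_i}(z_i)$ and $r^\alpha=\prod_ir_i^{\alpha_i}$. The norm $\|\cdot\|$ is the $L^2$ norm for functions of $z$ and the Frobenius norm for matrices.

**Lemma 2.** *The $p_\alpha$ are orthonormal, and $\|\partial_ip_\alpha\|\le2$. If $\nu:\mathbb R^d\to[0,\infty)$ is locally Lipschitz, and $\nu$ and its gradient grow at most polynomially, then*
$$|\mathbb E[\partial_i\nu(z)]|\le2\,\mathbb E[\nu(z)]. \tag{2}$$

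## 3 Problem statement

We are given $n$ and an integer $s\ge2$. The unknown function $f:2^{[n]}\to\mathbb Z$ is submodular and satisfies
$$|f(S\cup\{j\})-f(S)|\le s\qquad\text{for all }S\text{ and }j. \tag{3}$$
Any two values of $f$ therefore differ by at most $ns$. A *comparison* of $S$ and $S'$ reports whether $f(S)$ is less than, equal to, or greater than $f(S')$. The goal is to find a minimizer.

Running time counts comparisons, real arithmetic operations and draws from $\mu$.

**Example 1 (complementary items).** In the recommendation example of Sho & Ito, utility is quadratic with nonnegative interactions. Suppose that the coefficients are bounded integers and each item interacts with polylogarithmically many others. Then the negative utility has $s\le\mathrm{polylog}(n)$.

**Example 2 (global interactions).** Condition (3) does not require sparsity or a short description. The sum of $k$ arbitrary matroid rank functions, minus integer item rewards between $0$ and $k$, satisfies it with $s=k$.

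Noisy duels can simulate comparisons. Say that a dueling oracle has *margin* $\kappa>0$ if its answer $o\in\{\pm1\}$ has the following mean, conditionally on the past:

- at least $\kappa$ if $f(S)>f(S')$;
- zero if $f(S)=f(S')$;
- at most $-\kappa$ if $f(S)<f(S')$.

The mean may otherwise depend arbitrarily on the pair and the history. For integer-valued $f$, every strictly increasing odd transfer function gives a positive margin. So does the sign function.

## 4 Finding a new function value

Suppose that we can compare subsets of $U$ and hold a list of sets that includes $\varnothing$ and $U$. A set is *known* if it ties with a listed set, and *new* otherwise. Each class of tied known sets is assigned a *position* $x(S)\in\{0,\dots,N-1\}$. An unknown *scale* $\Phi$ maps positions to suitably shifted function values.

This section shows how to find a new set, given a rough description of $\Phi$.

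**Definition 1.** A *model* consists of functions $b,v_1,\dots,v_d$ on $\{0,\dots,N-1\}$ and weights $\omega_1,\dots,\omega_d\in(0,1/2]$, with $d\ge1$, such that
$$2\sum_{i=1}^d|v_i(x)|\le b(x)\le ns\qquad\text{for all }x. \tag{4}$$
The model *$C$-fits* $\Phi$ if, on this domain,
$$\Phi=b+\sum_iu_iv_i\quad\text{for some }u\text{ with}\quad \max_i\frac{|u_i|}{\omega_i}\le\frac14,\qquad\sum_i\frac{u_i^2}{\omega_i^2}\le C. \tag{5}$$

### 4.1 Algorithm

The algorithm receives a model and $C$, but not $u$. Define
$$K=e^{3C},\qquad \eta=\frac1{48n^2sdK},\qquad\Gamma=\{\alpha\in\mathbb Z_{\ge0}^d:\omega^\alpha\ge\eta\},\qquad H=6n^2sdK\sqrt{|\Gamma|}.$$
For each position $x$, define the differential operator
$$D_x=b(x)+\sum_iv_i(x)\,\partial_i.$$
If (5) holds, then $D_xe^{\langle u,z\rangle}=\Phi(x)e^{\langle u,z\rangle}$. Algorithm 1 takes subgradient steps for the Lovász extension, with $D_x$ in place of the unavailable number $\Phi(x)$.

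**Algorithm 1** Search for a new set

1. Set $W=0\in\mathbb R^{U\times\Gamma}$ and $T=\lceil65H^2\rceil$.
2. For $t=1,\dots,T$:
   - Draw $z$ and compute $w_j(z)=\sum_{\alpha\in\Gamma}W_{j\alpha}p_\alpha(z)$ for $j\in U$.
   - Let $\sigma$ sort $w(z)$ in decreasing order, breaking ties by index.
   - Compare $B_1,\dots,B_{m-1}$ with the list. If one of them is new, return it.
   - Update $W\leftarrow W-G$, where
$$G_{j\alpha}=\sum_{k=1}^{m-1}\big(\mathbb 1\{j=\sigma(k)\}-\mathbb 1\{j=\sigma(k+1)\}\big)\,(D_{x(B_k)}p_\alpha)(z). \tag{6}$$
3. Report failure.

### 4.2 Analysis

The central lemma says that, to first order, the update does not increase the norm of $W$ in expectation. It holds for every $W$, whether or not the model fits.

**Lemma 3.** *Assign an arbitrary position to every subset of $U$. For every fixed $W$, the matrix (6) satisfies $\mathbb E_z\langle G,W\rangle\ge0$.*

If the model fits and no new set appears, each update also makes progress toward a fixed matrix that encodes a minimizer. These two facts cannot both hold for long.

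**Theorem 1.** *Let $\varphi:2^U\to\mathbb R$ be submodular with $\min\varphi=-1/2$. Suppose that $\Phi\ge1/2$, that $|\varphi(S)-\Phi(x(S))|\le1/(4n)$ for every known set $S$, and that the model $C$-fits $\Phi$. Then Algorithm 1 returns a new set with probability at least $(32H)^{-2}$. Its running time is polynomial in $H$ and $N$.*

## 5 Minimization with an unknown scale

If $X$ is not a minimizer and $A$ is, then $f(A\cup X)+f(A\cap X)<2f(X)$. So $X$ can be improved either by adding elements or by removing them. It suffices to find a set better than $\varnothing$ for one of the submodular functions
$$g(S)=f(X\cup S)\ \text{ on }U=[n]\setminus X,\qquad g(S)=f(X\setminus S)\ \text{ on }U=X. \tag{7}$$

**Lemma 4.** *Given $P\subseteq U$, we can use $O(n^2)$ comparisons to find a chain $\varnothing=P_0\subset\dots\subset P_h$ whose values $c_i=g(P_i)$ satisfy $c_h\ge g(P)$ and*
$$s\ge c_1-c_0\ge c_2-c_1\ge\dots\ge c_h-c_{h-1}>0.$$

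We call this chain a *ladder*, and allow $h=0$. We build it for the highest listed set and add its members to the list. Unless an improvement has already been found, all known values then lie in $[c_0,c_h]$.

Give the value $c_h$ position $hs$. Give a known value $c\in[c_i,c_{i+1})$ position
$$is+\#\{\text{known values in }[c_i,c)\}. \tag{8}$$
Comparisons determine these positions. By integrality, (8) is less than $(i+1)s$, so positions increase strictly with values and are at most $ns$. The resulting scale has the following form.

**Definition 2.** A function $\Phi:\mathbb Z_{\ge0}\to[1/2,ns]$ is *admissible* if it is nondecreasing and the increments $\Delta_i=\Phi((i+1)s)-\Phi(is)$ satisfy $s\ge\Delta_0\ge\Delta_1\ge\cdots$.

**Proposition 1.** *For every integer $\lambda\ge2$, there are*
$$ns<N=O(ns+s^4),\qquad C=O(\log n+\lambda\log^3s),\qquad a=O\Big(1+\frac{\log s}{\log\lambda}\Big),$$
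*with $C\ge\log N$ and $a\ge1$, and a family $\mathcal M$ of models with the following properties.*

1. *The family depends only on $n,s,\lambda$ and can be listed in time $2^{O(C)}$.*
2. *Every admissible $\Phi$ is $C$-fitted by some model in $\mathcal M$.*
3. *Every model in $\mathcal M$ has $d\le2N$ and $\sum_i\omega_i^a\le C$.*

### 5.1 Algorithm

**Algorithm 2** SFM from comparisons

**Input:** $n,s,\lambda$ and a failure probability $\delta\in(0,1/2]$.

1. Set $X=\varnothing$.
2. For each of the two functions $g$ in (7), start with the list $\{\varnothing,U\}$ and repeat the following *phase*:
   - Add a ladder for the highest listed set.
   - If a listed set $S$ has $g(S)<g(\varnothing)$, replace $X$ by the corresponding set $X\cup S$ or $X\setminus S$, and restart Step 2.
   - Assign positions by (8).
   - For each model in $\mathcal M$, make $\lceil(32H)^2\ln(2(ns+1)^2/\delta)\rceil$ independent runs of Algorithm 1.
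   - If some run returned a new set, add it to the list. Otherwise stop working on this $g$.
3. Return $X$.

### 5.2 Upper bound

**Theorem 2.** *Let $f:2^{[n]}\to\mathbb Z$ be submodular and satisfy (3). Algorithm 2 returns a minimizer with probability at least $1-\delta$, in time*
$$\exp\!\Big(O\Big(\big(1+\tfrac{\log s}{\log\lambda}\big)\big(\log n+\lambda\log^3s\big)\Big)\Big)\cdot\log\frac1\delta.$$
*In particular, apart from the factor $\log(1/\delta)$:*

1. *If $s\le(\log n)^c$ for a constant $c$, then $\lambda=\max\{2,\lceil\sqrt{\log n}\rceil\}$ gives time $n^{O_c(1)}$.*
2. *For every $s$, the choice $\lambda=2$ gives time $n^{O(\log s)}2^{O(\log^4s)}$.*

**Corollary 1.** *Let $T_0$ be the bound in Theorem 2. Given $\kappa$ and any dueling oracle with margin $\kappa$, a minimizer can be found with probability at least $1-2\delta$ in time $O(\kappa^{-2}T_0\log(T_0/\delta))$.*

For approximate minimization, finite resolution of the oracle can replace integrality of the function.

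**Theorem 3.** *Let $f:2^{[n]}\to[0,1]$ be any submodular function, and let $\epsilon\in(0,1]$. Suppose that the oracle compares $q(f(S))$ with $q(f(S'))$, where $q$ is an unknown nondecreasing function on $[0,1]$. Assume that $q$ takes at most $M$ values, each on an interval of length at most $\epsilon/(4n)$. Given $M$, we can find $S$ with $f(S)\le\min f+\epsilon$, with probability at least $1-\delta$, in time $2^{O(\log^4M)}\log(1/\delta)$.*

## 6 Lower bound

Call a duel *$k$-local* if its two sets differ in at most $k$ elements. Restriction 1 of Sho & Ito requires $k=O(1)$, and their algorithms use $k=1$. Our algorithm compares sets that may be far apart. This is unavoidable.

**Theorem 4.** *Let $k\ge1$, and let $k+1$ divide $n$. There are two integer-valued submodular functions, each satisfying (3) with $s=(k+1)^2$ and each with a range of length at most $(k+1)n$, that agree on every $k$-local comparison. Every algorithm restricted to such comparisons has expected error at least $n/2$ on one of them, regardless of the number of queries.*

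After normalizing to $[0,1]$, the error is at least $1/(2k+2)$. Thus local duels give vanishing error under a known sigmoid, but not in its noiseless limit. For constant $k$, Theorem 2 minimizes both functions in polynomial time.

## 7 Conclusion and open questions

Ordinal information suffices for exact polynomial-time minimization of integer-valued submodular functions with polylogarithmic marginals. It gives quasi-polynomial time when the values are polynomially bounded.

The main question left open is whether time $\mathrm{poly}(n,s)$ is possible. Our superpolynomial cost comes entirely from the first $O(s^4)$ positions, where the ladder gives too little regularity. A second question is whether an efficient algorithm exists for real-valued functions compared at infinite resolution. Our bound on the number of phases uses the number of distinguishable values, which can then be exponential.

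## Appendix A Omitted proofs

### A.1 Proof of Lemma 1

Write $\chi_k=\chi_A(\sigma(k))$. Submodularity gives
$$\chi_k\big(\varphi(B_k)-\varphi(B_{k-1})\big)\le\varphi(A\cap B_k)-\varphi(A\cap B_{k-1}).$$
Summing over $k$ and rearranging,
$$(1-\chi_1)\varphi(\varnothing)+\sum_{k=1}^{m-1}(\chi_k-\chi_{k+1})\varphi(B_k)+\chi_m\varphi(U)\le\varphi(A).$$
The first and last terms on the left are nonnegative. ∎

### A.2 Proof of Lemma 2

Let $F(r,y)$ be the left side of (1), so that $F(\tan u,y)=e^{uy}\cos u$ for $|u|<\pi/4$. For real $r=\tan u$ and $r'=\tan u'$ near zero,
$$\mathbb E[F(r,y)F(r',y)]=\frac{\cos u\cos u'}{\cos(u+u')}=\frac1{1-rr'}.$$
For complex $|r|,|r'|\le1/4$, the integrand is $O(e^{|y|})$, which is integrable against $\mu$. We may therefore compare Taylor coefficients. This shows that the $p_k$ are orthonormal, and independence gives the same for the $p_\alpha$.

The function $F$ is holomorphic in $(r,y)$ for $|r|<1$, so (1) may be differentiated termwise. From $\partial_yF=(\arctan r)F$ we obtain
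$$p_k'=\sum_{j\le k,\ j\text{ odd}}\frac{(-1)^{(j-1)/2}}{j}\,p_{k-j}.$$
Hence $\|p_k'\|^2\le\pi^2/8<4$, and $\|\partial_ip_\alpha\|\le2$.

Finally, $\nu$ is locally absolutely continuous on every coordinate line. Integration by parts gives
$$\mathbb E[\partial_i\nu]=\mathbb E\big[\tfrac\pi2\tanh(\tfrac\pi2z_i)\,\nu\big].$$
The boundary terms vanish because $\mu$ decays exponentially. Since $\nu\ge0$ and $\pi/2<2$, (2) follows. ∎

### A.3 Proof of Lemma 3

For $\varnothing\ne S\subsetneq U$, define
$$\nu_S(z)=\max\Big\{0,\ \min_{j\in S}w_j(z)-\max_{j\notin S}w_j(z)\Big\}.$$
The $w_j$ are polynomials, so $\nu_S$ satisfies the hypotheses of (2).

Remove from $\mathbb R^d$ the zero sets of those polynomials $w_j-w_{j'}$ that are not identically zero. What remains is open and has full measure. On it, $\sigma$ is locally constant, because identical polynomials are always ordered by index.

Near any remaining point, $\nu_{B_k}=w_{\sigma(k)}-w_{\sigma(k+1)}$, and $\nu_S=0$ for every $S$ outside the chain. Therefore, almost everywhere,
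$$\langle G,W\rangle=\sum_{k=1}^{m-1}D_{x(B_k)}\big(w_{\sigma(k)}-w_{\sigma(k+1)}\big)=\sum_{\varnothing\ne S\subsetneq U}D_{x(S)}\nu_S.$$
In the last sum, the coefficients of each operator do not depend on $z$. By (2) and (4),
$$\mathbb E[D_{x(S)}\nu_S]\ge\Big(b(x(S))-2\sum_i|v_i(x(S))|\Big)\mathbb E[\nu_S]\ge0.\qquad∎$$

### A.4 Proof of Theorem 1

**The multiplier and its truncation.** Take $u$ from (5). Put $r_i=\tan u_i$ and $\theta_i=r_i/\omega_i$. Since $|u_i|\le1/8$, we have $|r_i|\le2|u_i|$. Thus $|\theta_i|\le1/2$ and $\sum_i\theta_i^2\le4C$. It follows that
$$\sum_\alpha r^{2\alpha}\le\sum_\alpha\theta^{2\alpha}=\prod_i\frac1{1-\theta_i^2}\le\exp\Big(\frac43\sum_i\theta_i^2\Big)\le K^2. \tag{9}$$

Define
$$\psi(z)=\prod_ie^{u_iz_i}\cos u_i=\sum_\alpha r^\alpha p_\alpha(z).$$
Then $\psi>0$, $\mathbb E\psi=1$, $\|\psi\|\le K$ and $D_x\psi=\Phi(x)\psi$. The series and its termwise first derivatives converge absolutely in $L^2$, by Lemma 2 and $\sum_\alpha|r^\alpha|<\infty$.

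Let $R=\sum_{\alpha\notin\Gamma}r^\alpha p_\alpha$. For $\alpha\notin\Gamma$ we have $|r^\alpha|\le\eta|\theta^\alpha|$, so $\|R\|\le\eta K$.

To bound a derivative, fix $i$ and write $R=\sum_kp_k(z_i)R_k$, where $R_k$ does not depend on $z_i$. By (9),
$$\|R_k\|^2\le\eta^2\sum_{\alpha:\,\alpha_i=k}\theta^{2\alpha}\le4^{-k}\eta^2K^2.$$
Hence $\|\partial_iR\|\le\sum_{k\ge1}2\cdot2^{-k}\eta K=2\eta K$.

By (4), every smooth $F$ satisfies $|D_xF|\le ns(|F|+\sum_i|\partial_iF|)$ for all $x$. Consequently,
$$\big\|\max_x|D_xR|\big\|\le3nsd\,\eta K=\frac1{16n},\qquad\big\|\max_x|D_xp_\alpha|\big\|\le3nsd. \tag{10}$$

**An auxiliary process.** Assign position $0$ to every new set, and let the iteration continue for all $T$ steps. This process agrees with Algorithm 1 until a new set first appears.

Let $G_t$ be its $t$-th update and $W_t=-\sum_{\tau\le t}G_\tau$. Let $\mathcal N_t$ be the event that its $t$-th chain contains a new set. On $\mathcal N_t$, Algorithm 1 has succeeded by step $t$. Suppose for contradiction that
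$$\Pr(\mathcal N_t)<(32H)^{-2}\qquad\text{for all }t\le T. \tag{11}$$

**The norm grows slowly.** Each entry of (6) has at most two nonzero terms. By (10),
$$\mathbb E\|G_t\|^2\le\Lambda^2:=n|\Gamma|(6nsd)^2.$$
Lemma 3, applied conditionally on $W_{t-1}$, gives $\mathbb E\langle G_t,W_{t-1}\rangle\ge0$. Expanding $\|W_{t-1}-G_t\|^2$ and summing over $t$, we obtain $\mathbb E\|W_T\|^2\le T\Lambda^2$.

Let $A$ minimize $\varphi$, and set $W^*_{j\alpha}=\chi_A(j)r^\alpha$ for $\alpha\in\Gamma$. By (9), $\|W^*\|\le\sqrt nK$, so $\Lambda\|W^*\|\le H$. Therefore
$$\mathbb E\langle W_T,W^*\rangle\le H\sqrt T. \tag{12}$$

**The correlation grows linearly.** At step $t$, write $\chi_k=\chi_A(\sigma(k))$. Then
$$\langle G_t,W^*\rangle=\sum_{k=1}^{m-1}(\chi_k-\chi_{k+1})\,D_{x(B_k)}(\psi-R).$$
The sets $\varnothing$ and $U$ are known, so $\varphi$ is nonnegative on both. Outside $\mathcal N_t$, every $B_k$ is known, and Lemma 1 gives
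$$\sum_{k=1}^{m-1}(\chi_k-\chi_{k+1})\Phi(x(B_k))\le-\frac12+\frac{m-1}{4n}\le-\frac14.$$
Since $D_x\psi=\Phi(x)\psi$ and $\psi>0$, the following bound holds both inside and outside $\mathcal N_t$:
$$\langle G_t,W^*\rangle\le-\frac\psi4+n\max_x|D_xR|+\mathbb 1_{\mathcal N_t}\Big(\frac\psi4+\|G_t\|\,\|W^*\|\Big).$$
Take expectations, and use (10), (11), Cauchy–Schwarz and $K/4\le H$:
$$\mathbb E\langle G_t,W^*\rangle\le-\frac14+\frac1{16}+\frac{2H}{32H}=-\frac18.$$
Thus $\mathbb E\langle W_T,W^*\rangle\ge T/8$. Together with (12), this gives $T\le64H^2$, a contradiction.

**Running time.** The set $\Gamma$ is downward closed, and its members have total degree at most $\log_2(1/\eta)$. It can be listed by increasing one coordinate at a time. The recurrence in Section 2.2 evaluates the required polynomials and their derivatives. Classifying a set takes at most $N$ comparisons, one per occupied position. Each of the $O(H^2)$ steps therefore takes time polynomial in $H$ and $N$. ∎

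### A.5 Proof of Lemma 4

While some $j\in P$ satisfies $g(P\setminus\{j\})\ge g(P)$, delete it. This never decreases $g(P)$. At the end, every $j\in P$ has a positive marginal value at $P\setminus\{j\}$. By submodularity, it has a positive marginal value at every subset of $P\setminus\{j\}$.

Starting from $P_0=\varnothing$, obtain $P_{i+1}$ by adding the element $j\in P\setminus P_i$ that maximizes $g(P_i\cup\{j\})$. Continue until $P$ is reached. All increments are positive and at most $s$. If $j$ is the element added to $P_{i+1}$, then
$$c_{i+2}-c_{i+1}\le g(P_i\cup\{j\})-g(P_i)\le c_{i+1}-c_i,$$
by submodularity and the greedy choice. Both stages use $O(n^2)$ comparisons. ∎

### A.6 Proof of Proposition 1

Set $Q=2^{20}$. Let $N_0$ be the least power of two that is at least $\max\{s^4,Q\}$. Let $N$ be the least power of two with $N>ns$ and $N\ge N_0$. All intervals below consist of integers. Fix an admissible $\Phi$, and write $\operatorname{osc}(J)=\Phi(\max J)-\Phi(\min J)$.

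**The common construction.** We partition $[0,N)$ into intervals called *pieces*. On each piece $I$, the function $b$ is a constant $\beta\in[1/4,ns]$ with $\beta\le\Phi(\min I)$.

Split $I$ recursively into nearly equal halves, down to singletons. This gives a binary tree whose root $I$ has depth zero. Put $\gamma_I=\Phi(\min I)-\beta$. For a node $J$ with parent $J'$, put $\gamma_J=\Phi(\min J)-\Phi(\min J')$. Telescoping along a path gives
$$\Phi=\beta+\sum_J\gamma_J\mathbb 1_J\qquad\text{on }I.$$
We have $0\le\gamma_J\le\operatorname{osc}(J')$. At each positive depth, the $\gamma_J$ sum to at most $\operatorname{osc}(I)$, because only right children contribute and their parents are disjoint.

Each node $J$ supplies one feature $v_J$, a positive multiple of $\mathbb 1_J$. Its coefficient is determined by $u_Jv_J=\gamma_J\mathbb 1_J$. There are at most $2N$ features in total.

**The lower range $[0,N_0)$.** Put $\ell=1+\log_2N_0=O(\log s)$ and $\xi=1/(8\ell\lambda)$. Let $b(x)$ be the largest integer power of $1+\xi$ that is at most $\Phi(x)$. The pieces are the level sets of $b$.

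On this range, admissibility gives
$$\Phi(x)\le\Phi(0)+x+s\le(1+4N_0)\Phi(0).$$
So the exponent of $b$ increases by at most
$$L=\Big\lceil\frac{\log(1+4N_0)}{\log(1+\xi)}\Big\rceil=O(\lambda\ell^2),$$
and there are at most $L+1$ pieces. The function $b$ is specified by its initial exponent and the positions of at most $L$ unit increases. The number of choices is at most
$$O(\lambda\ell\log(ns))\cdot N_0^L=2^{O(\log n+\lambda\ell^3)}.$$

On a piece with base value $\beta$, set
$$v_J=\frac\beta{2\ell}\mathbb 1_J,\qquad\omega_J=\frac1\lambda.$$
Each point lies in at most $\ell$ nodes, so (4) holds.

On the piece, $\beta\le\Phi<(1+\xi)\beta$. Hence at every depth, including zero, the $\gamma_J$ sum to at most $\xi\beta$. The nonnegative numbers $u_J/\omega_J=2\ell\lambda\gamma_J/\beta$ at that depth therefore sum to at most $1/4$. Each is at most $1/4$, and the sum of their squares over the whole lower range is at most $(L+1)\ell$.

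This range has at most $2N_0=2^\ell$ features. Thus $\sum_J\omega_J^a\le1$ whenever $a\ge\ell/\log_2\lambda$.

**Regularity above $N_0$.** Let $J$ be an interval with left endpoint $x\ge N_0$ and $|J|\le x$. Put $i=\lfloor x/s\rfloor\ge x/(2s)$. Since the $\Delta_i$ are nonincreasing,
$$i\Delta_i\le\Delta_0+\dots+\Delta_{i-1}\le\Phi(x).$$
The interval $J$ is covered by at most $|J|/s+2$ consecutive blocks of length $s$, starting at $is$. On each block, $\Phi$ increases by at most $\Delta_i$. Therefore
$$\operatorname{osc}(J)\le2\Phi(x)\frac{|J|+2s}{x}\le6\Phi(x)\Big(\frac{|J|}x\Big)^{3/4}. \tag{13}$$
The last step uses $1\le|J|\le x$ and $s\le x^{1/4}$.

**The upper range $[N_0,N)$.** Cut every interval $[2^t,2^{t+1})$ in this range into $Q$ equal pieces. There are at most $Q\log_2N$ pieces. On a piece $I$, let $\beta$ be the largest integer power of $1+1/Q$ that is at most $\Phi(\min I)$.

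The exponents form a nondecreasing sequence of length $O(\log N)$, drawn from $O(\log N)$ possible values. There are $2^{O(\log N)}$ such sequences.

For a node $J$ of depth $j$, set
$$v_J=\frac\beta{32}\,2^{-j/10}\,\mathbb 1_J,\qquad\omega_J=2^{-1-j/10}.$$
Since $\sum_{j\ge0}2^{-j/10}<16$, (4) holds.

Write $\zeta=Q^{-3/4}=2^{-15}$. By (13), $\Phi\le(1+6\zeta)(1+1/Q)\beta\le2\beta$ on $I$. A node of depth $j$ has $|J|/\min J\le2^{-j}/Q$, so (13) also gives $\operatorname{osc}(J)\le12\zeta\beta\,2^{-3j/4}$. Apply this to the parent of $J$, or use $\gamma_I\le\beta/Q$ at the root. In both cases,
$$\gamma_J\le24\zeta\beta\,2^{-3j/4}.$$
It follows that
$$0\le\frac{u_J}{\omega_J}=\frac{64\cdot2^{j/5}\gamma_J}{\beta}\le1536\,\zeta\,2^{-11j/20}\le\frac14\,2^{-11j/20}.$$
There are at most $2^j$ nodes of depth $j$. Hence, on each piece and for $a\ge20$,
$$\sum_J\frac{u_J^2}{\omega_J^2}\le\frac1{16}\sum_{j\ge0}2^{-j/10}\le1,\qquad\sum_J\omega_J^a\le\sum_{j\ge0}2^{-20-j}\le1.$$

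**Conclusion.** Take
$$C=(L+1)\ell+Q\log_2N,\qquad a=\max\{20,\ \ell/\log_2\lambda\}.$$
Let $\mathcal M$ contain the model for every combination of the choices of $b$ counted above, with values in $[1/4,ns]$. The features and weights are determined by these choices. Condition (4) and Property 3 hold for all of them. The counting proves Property 1, and the coefficient bounds prove Property 2. ∎

### A.7 Proof of Theorem 2

**Correctness.** The function $f$ has at most $ns+1$ values. Each change of $X$ decreases $f(X)$, and each phase for a given $g$, except the last, adds a new value. Thus there are at most $2(ns+1)^2$ phases.

Consider a phase that runs Algorithm 1 while $\varnothing$ does not minimize $g$. Put $\varphi=g-\min g-1/2$. No listed value is below $g(\varnothing)$, so integrality gives $\varphi\ge1/2$ on all known sets.

For an integer $x\ge0$, let $\Phi(x)$ be the largest value of $\varphi$ on a known set of position at most $x$. Then $\varphi(S)=\Phi(x(S))$ for every known $S$. Moreover,
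$$\Phi(is)=c_{\min\{i,h\}}-\min g-\tfrac12,$$
so $\Phi$ is admissible by Lemma 4.

By Proposition 1, some model $C$-fits $\Phi$. By Theorem 1, all runs for that model fail with conditional probability at most $\delta/(2(ns+1)^2)$.

With probability at least $1-\delta$, no such failure occurs in any phase. The algorithm then abandons $g$ only if $\varnothing$ minimizes it. When this happens for both functions in (7), $X$ minimizes $f$.

**Running time.** For every model, $\omega_i^a\le1/2$ gives
$$|\Gamma|\le\sum_\alpha\Big(\frac{\omega^\alpha}\eta\Big)^a=\eta^{-a}\prod_i\frac1{1-\omega_i^a}\le\eta^{-a}e^{2C}.$$
Since $\log(1/\eta)=O(C)$, we have $H=2^{O(aC)}$. The number of models and the number of phases are both $2^{O(C)}$. The total time is therefore $2^{O(aC)}\log(1/\delta)$, which is the stated bound.

For the first special case, $\log s/\log\lambda=O_c(1)$ and $\lambda\log^3s=O_c(\log n)$. The second follows by substituting $\lambda=2$. ∎

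### A.8 Proof of Corollary 1

Replace each comparison by $k=\lceil8\kappa^{-2}\ln(2T_0/\delta)\rceil$ duels. Report "greater" if their average exceeds $\kappa/2$, "less" if it is below $-\kappa/2$, and "equal" otherwise.

By the Azuma–Hoeffding inequality, the average differs from the average conditional mean by at least $\kappa/2$ with probability at most $2e^{-k\kappa^2/8}\le\delta/T_0$. Stop the simulation after $T_0$ operations of Algorithm 2. A union bound shows that all simulated comparisons are correct with probability at least $1-\delta$. ∎

### A.9 Proof of Theorem 3

The level sets of $q$ cover $[0,1]$, so $M\ge4n/\epsilon$. Take $U=[n]$, $s=M$ and $\lambda=2$.

Keep one representative of each class of tied sets found so far, starting with the classes of $\varnothing$ and $U$. Assign positions $0,1,2,\dots$ in increasing order. In each phase, run Algorithm 1 for every model $\lceil(32H)^2\ln(M/\delta)\rceil$ times. If a new set is found, add it and begin another phase. Otherwise return the lowest representative. There are at most $M$ phases.

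Put $\varphi=(f-\min f)/\epsilon-1/2$. Suppose that the lowest representative has error greater than $\epsilon$. Let $\Phi(x)$ be the value of $\varphi$ on the representative at position $x$, extended as a constant after the last position.

Then $\Phi$ is nondecreasing, lies in $[1/2,M]$, and is constant from $M-1$ onward. It is therefore admissible. The values of $\varphi$ on two tied sets differ by at most $1/(4n)$. Proposition 1 and Theorem 1 show that this phase fails with probability at most $\delta/M$.

A union bound proves correctness. Since $n\le M$, the calculation in A.7 gives time $2^{O(\log^4M)}\log(1/\delta)$. ∎

### A.10 Proof of Theorem 4

Partition $[n]$ into groups of size $k+1$. Let $\tau(S)$ be the number of groups that meet $S$, and define
$$r(S)=(k+1)\tau(S)-|S|,\qquad f_\pm(S)=(k+1)r(S)\pm|S|.$$
These functions are submodular because $\tau$ is a coverage function. Every marginal value of $r$ is $k$ or $-1$, and $0\le r\le kn/(k+1)$. This gives the stated bounds on the marginals and ranges of $f_\pm$.

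Let $|S\triangle S'|\le k$. If $r(S)\ne r(S')$, the term $(k+1)r$ decides the comparison for both functions, since the cardinalities differ by at most $k$. If $r(S)=r(S')$, then $|S|\equiv|S'|\pmod{k+1}$. Hence $|S|=|S'|$, and both functions report a tie.

The output $\hat S$ of a local algorithm therefore has the same distribution under both functions. Their minimum values are $f_+(\varnothing)=0$ and $f_-([n])=-n$. For every $\hat S$, the two errors sum to
$$f_+(\hat S)+f_-(\hat S)+n=2(k+1)r(\hat S)+n\ge n.$$
So one of the two expected errors is at least $n/2$. ∎
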